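# The Price of the Variational Gap in Identifiable Switching Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiable latent variable models are usually trained as variational autoencoders (VAEs) with diagonal Gaussian encoders, which cannot represent the exact posterior. We determine what this costs in recurrent switching dynamical systems when the decoder and the encoder mean are arbitrary functions. First, optimal VAEs do recover the latent state, up to permutation and scaling, as the decoder noise $\sigma$ tends to zero. Second, they recover it slowly. Unless the true latent coordinates have everywhere orthogonal gradients, the best evidence lower bound falls short of the true log-likelihood by $\sigma^{2/3+o(1)}$. Every near-optimal encoder then has latent error at least $\sigma^{1/3+o(1)}$, whereas the true inverse emission has error $O(\sigma)$. For encoders with standard deviations $O(\sigma)$, we prove this law in dimension two, and in every dimension when the log-ratios of the encoder variances are Lipschitz.

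## 1 Introduction

Switching dynamical systems describe a time series through a continuous latent state whose dynamics are selected by a discrete regime (Linderman et al., 2017). Identifiability theorems say when this state is determined by the data distribution (Balsells-Rodas et al., 2024, 2026a). The models, however, are usually trained by maximising an evidence lower bound (ELBO) with a diagonal Gaussian encoder. The standard link between identifiability and training assumes that the variational family contains the exact posterior (Khemakhem et al., 2020). A diagonal family fails this requirement even for most linear emissions.

Balsells-Rodas et al. (2026b) prove identifiability for recurrent switching dynamical systems (rSDSs) and argue that the approximation gap limits what VAEs recover. In one of their experiments, three VAEs segment the regimes almost perfectly but reach a latent correlation of only 0.62. Their exact-likelihood flow, $\Omega$SDS, reaches 0.98. This leaves a basic question. Is there a loss caused by the objective itself, or could larger networks and better optimisation remove it?

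We answer this question for infinite data, global optimisation and unrestricted decoders.

- **The gap can be closed.** In every dimension, a diagonal VAE with decoder noise $\sigma$ comes within $O(\sigma^{2/3}\log^{1/3}(1/\sigma))$ of the true log-likelihood.
- **Closing the gap recovers the latents.** The fitted decoder need not be injective or continuous.
- **The objective has a price.** Under the variance conditions of Section 3.3, the exponent $2/3$ is optimal. The ELBO then prefers encoders with error at least $\sigma^{1/3+o(1)}$ to all more accurate ones, even when the generative model is correctly specified.

**Related work.** Diagonal encoders are known to favour decoders with orthogonal Jacobian columns (Rolínek et al., 2019; Allen, 2024). The closest result is that of Reizinger et al. (2022). For a fixed smooth decoder, they show that the gap converges as $\sigma\to0$ to the non-orthogonality penalty of Gresele et al. (2021). We optimise before taking the limit, which changes the answer. Dai and Wipf (2019) close the gap for a standard Gaussian prior, which does not identify the latents. Shekhovtsov et al. (2022) characterise exponential-family VAEs with zero gap, and our Lemma D.1 is a local, quantitative relative of their result. Table 1 compares the guarantees.

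The exponent $2/3$ is familiar from microstructure in solids (Müller, 1993; Kohn and Müller, 1994). Our planar lower bound uses compensated compactness (Tartar, 1979; DiPerna, 1983), following its use for line energies by Ambrosio et al. (1999) and DeSimone et al. (2001).

*Table 1: Guarantees for variational estimation.*

| Result | Encoder | Fitted decoder | Gap | Latent recovery proved |
|---|---|---|---|---|
| Khemakhem et al. (2020) | contains the posterior | injective | assumed zero | yes |
| Dai and Wipf (2019), main theorem | full covariance | arbitrary | tends to zero | no |
| Reizinger et al. (2022) | diagonal | fixed, smooth | tends to a constant | no |
| This work | diagonal | arbitrary | $\sigma^{2/3+o(1)}$ | yes, with an error lower bound |

## 2 Variational Learning of Recurrent Switching Dynamical Systems

A sequence has regimes $s_t\in\{1,\dots,K\}$, latent states $z_t\in\mathbb R^m$ and observations $x_t\in\mathbb R^n$, for $t\le T$.

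**Assumption B1 (Emission).** The observations are
$$x_t=f_0(z_t,\varepsilon_t)+\tau\xi_t,$$
where $\varepsilon_t\in\mathbb R^{n-m}$ and $\xi_t\in\mathbb R^n$ are independent standard Gaussian noises. The map $f_0$ is a bi-Lipschitz $C^2$ diffeomorphism of $\mathbb R^n$ with bounded second derivatives.

Write $g=f_0^{-1}$, $\zeta=g_{1:m}$ and $J=|\det\nabla g|$. Let $P_\tau$ be the density of $x_{1:T}$, and put $P=P_0$.

**Assumption B2 (Priors).** A compact metric space $\Theta$ indexes models in which $z_1\mid s_1$ is Gaussian and
$$z_t\mid z_{t-1},s_t=k\ \sim\ \mathcal N(\mathbf m_k(z_{t-1}),\Sigma_k),\qquad p(s_t=k\mid s_{t-1}=l,z_{t-1})=Q_{lk}(z_{t-1}).$$
All covariances are positive definite and the $\Sigma_k$ are diagonal. All parameters are continuous in $\theta$, jointly with $z$ in the case of $\mathbf m_k$ and $Q$. The true model $\theta_0\in\Theta$ has $C^1$ means and switches, with $|\nabla\mathbf m_k|\le C$ and $|\nabla Q_{lk}|\le CQ_{lk}$.

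We write $p_\theta$ for the prior density, with or without the standard Gaussian coordinates $\varepsilon_t$, and $p_0=p_{\theta_0}$.

A *VAE* consists of a prior $\theta\in\Theta$, a decoder $\mathcal N(x;f(w),\sigma^2I)$ with $\sigma>0$, and an encoder
$$q(w\mid x)=\mathcal N\big(w;\mu(x),\operatorname{diag}\eta(x)^2\big),\qquad w\in\mathbb R^n.$$
The decoder and encoder act on each frame separately. The maps $f$, $\mu$ and $\eta>0$ are arbitrary Borel functions. The latent state is estimated by $\bar\mu=\mu_{1:m}$.

The case $\tau=0$ is the flow emission of Balsells-Rodas et al. (2026b). In the case $\tau=\sigma$, the generative model of the VAE is correctly specified.

**Estimation desiderata.** We measure how well a VAE fits the data and how well it recovers the state.

**Definition 2.1 (Deficit and latent error).** The *deficit* of a VAE is
$$\mathcal E=\mathbb E\big[\log P_\tau(x_{1:T})-\mathrm{ELBO}(x_{1:T})\big]=\mathrm{KL}\Big(P_\tau\prod_tq(w_t\mid x_t)\,\Big\|\,p_\theta\prod_t\mathcal N(x_t;f(w_t),\sigma^2I)\Big).$$
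Its *latent error* is $\mathcal R=\inf_{A,b}\mathbb E\min\{1,|\bar\mu(x_1)-Az_1-b|\}$, where the infimum runs over all matrices $A$ and vectors $b$.

Maximising the population ELBO means minimising $\mathcal E$. For comparison, when $\tau\le\sigma$ a full-covariance encoder with mean $g$ has $\mathcal E=O(\sigma^2)$ and $\mathcal R=O(\sigma)$ (Appendix B).

## 3 Estimation Theory for Diagonal Encoders

The analysis has three stages:

1. **Closing the gap** (Section 3.1), by an explicit construction.
2. **Recovering the latents** (Section 3.2), from any VAEs with vanishing deficit.
3. **Pricing the gap** (Section 3.3), by lower bounds valid for all decoders.

### 3.1 Closing the Gap

**Theorem 3.1.** *Assume B1–B2. There are constants $C,\Lambda_0$ such that, for $\tau\le\sigma\le1/C$, some VAE with prior $\theta_0$ has*
$$\mathcal E\le C\sigma^{2/3}\log^{1/3}(1/\sigma).$$
*Its encoder satisfies $\eta_i\le\Lambda_0\sigma$, and each $\log(\eta_i/\eta_l)$ is $\Lambda_0$-Lipschitz.*

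*Proof sketch.* See Appendix B. Cut both spaces into boxes of diameter $O(h)$ and replace $g$ by a map that is axis-aligned on each box. Away from the cuts, the posterior becomes diagonal. Displacing the latents by $h$ costs $h^2$ in likelihood. A fraction $\sigma/h$ of the data lies near a cut. The sum $h^2+\sigma/h$ is smallest at $h\asymp\sigma^{1/3}$.

### 3.2 Latent Recovery with Arbitrary Decoders

Let $\phi^\theta_k(\cdot\mid y)$ be the transition density of regime $k$ from state $y$.

**Assumption B3 (Identifiable dynamics).**

- **(a)** In the true model, there are $t<T$, a non-empty open set $U\subset\mathbb R^m$ and $K$ histories $z^{(i)}_{1:t-1}$ such that the matrix $[p_0(s_{t+1}=k\mid z^{(i)}_{1:t-1},z_t=y)]_{ik}$ is invertible for $y\in U$. Some true mean $\mathbf m_{k_0}$ has nonsingular Jacobian on $U$.
- **(b)** For all $\theta\in\Theta$, $y$ and $k$, there is a ray along which $\phi^\theta_l(\cdot\mid y)/\phi^\theta_k(\cdot\mid y)\to0$ for every $l\ne k$.
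- **(c)** In the true model, for any $i\neq i'$ there are $k,l$ with $(\Sigma_k\Sigma_l^{-1})_{ii}\ne(\Sigma_k\Sigma_l^{-1})_{i'i'}$.

**Theorem 3.2.** *Assume B1–B3. Consider VAEs with $\mathcal E_j\to0$, fitted to data with $\tau_j\to0$. Every subsequence has a further subsequence along which $\theta_j\to\theta$ and*
$$\bar\mu_j(x_t)\to Az_t+b\quad\text{in probability, for every }t\le T,$$
*where $A$ is an invertible scaled permutation. Moreover, $p_\theta$ is the law of $(Az_t+b)_{t\le T}$. In particular, $\mathcal R_j\to0$.*

*Proof sketch.* See Appendix C. The encoder and decoder contribute only single-frame terms to the log-ratio in Definition 2.1. A mixed difference across frames cancels these terms, however irregular they are. The remaining identity involves only the two priors, and it passes to weak limits.

**Understanding B3.** These are the properties that Balsells-Rodas et al. (2026b) use for identifiability. Part (a) follows from their stickiness, transition separation, analyticity and nondegeneracy assumptions. Part (b) follows from their covariance separation, and (c) is their variance-ratio condition. An example with $m=K=2$ and $T=3$ is $\mathbf m_k(z)=z/2$, $\Sigma_1=\operatorname{diag}(2,1)$, $\Sigma_2=\operatorname{diag}(1,2)$, with a constant, positive, invertible $Q$.

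### 3.3 The Price of the Gap

Call the emission *oblique* if $\nabla\zeta_i(x)\cdot\nabla\zeta_l(x)\ne0$ for some $x$ and some $i\neq l$. For $n=m$, this says that the columns of $\nabla f_0$ fail to be orthogonal at one point or more. For $m\ge2$, almost every linear emission is oblique. Fix any constant $\Lambda\ge\Lambda_0$.

**Assumption B4 (Clamped variances).** $\eta_i(x)\le\Lambda\sigma$ for all $i$ and $x$.

**Assumption B5 (Regular variance ratios).** Each $\log(\eta_i/\eta_l)$ is $\Lambda$-Lipschitz.

**Theorem 3.3.** *Assume B1–B3 with an oblique emission. There is $c>0$ such that the following holds for $\tau\le\sigma\le c$ and every VAE satisfying B4.*

- *(i) If $n=2$, or if B5 holds, then $\mathcal E\ge c\sigma^{2/3}$. If also $\mathcal E\le c$, then $\mathcal R\ge c\sigma/\mathcal E$.*
- *(ii) In all cases $\mathcal E\ge c\sigma$. If also $\mathcal E\le c$, then $\mathcal R\ge c\sigma/\sqrt{\mathcal E}$.*

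Combining the three theorems gives the main result.

**Corollary 3.4 (Two-thirds law).** *Under the hypotheses of Theorem 3.3, consider the VAEs satisfying B4, and also B5 if $n\ge3$. Let $\Delta(\sigma)$ be the infimum of their deficits. For small $\sigma$, uniformly in $\tau\le\sigma$,*
$$c\,\sigma^{2/3}\le\Delta(\sigma)\le C\sigma^{2/3}\log^{1/3}(1/\sigma).$$
*Any such VAEs with $\mathcal E\le2\Delta(\sigma)$ recover the latents as $\sigma\to0$, but satisfy*
$$\mathcal R\ge c\,\big(\sigma/\log(1/\sigma)\big)^{1/3}.$$

*Proof sketch of Theorem 3.3(i).* See Appendix D.

**I.** Identifiability keeps $\bar\mu$ within about $\sqrt{\mathcal E}$ of a smooth oblique map.

**II.** At scale $\sigma$, a small deficit forces $\mu$ to be nearly affine, with orthogonal rows and a prescribed determinant.

**III.** Orthogonality survives averaging over lengths much smaller than $\sigma/\mathcal E$. In the plane, the constraints in Step II are the slip-line equations of perfect plasticity (Hill, 1950). We combine their conservation laws with a reversed Cauchy–Schwarz inequality.

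Steps I and III contradict each other unless $\sqrt{\mathcal E}\gtrsim\sigma/\mathcal E$.

**Understanding B4–B5.** The exact posterior has spread $O(\sigma)$ in every direction, so B4 excludes only much more diffuse encoders. Assumption B5 covers isotropic and constant-variance encoders. Neither assumption restricts $f$ or $\mu$. Without B5, part (ii) still forces near-optimal encoders to have error at least $\sigma^{2/3+o(1)}\gg\sigma$.

**Remark 3.5.** Under the hypotheses of Theorem 3.3, closing the gap requires increasingly irregular encoders. Suppose the means range over a precompact subset of $C^1_{\rm loc}$, as for a fixed smooth architecture with bounded weights. Then $\mathcal E$ stays bounded away from zero as $\sigma\to0$ (Appendix D.3).

## 4 Conclusions

Diagonal VAEs with unrestricted decoders recover identifiable switching dynamics in the small-noise limit. For oblique emissions, they reach their optimum by distorting the latent coordinates at a scale far above the noise level. More data, capacity or optimisation cannot remove this distortion. This gives a quantitative reason to use exact likelihoods or full-covariance encoders.

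**Limitations.** The results concern population objectives, framewise encoders and known $K$, and they do not describe training dynamics. The lower bounds assume B4. For $n\ge3$ without B5, we place the exponent of the deficit only between $2/3$ and $1$. We do not know whether the logarithm is needed, and we prove no upper rate for $\mathcal R$.

# Appendix

## A Preliminaries

The constants $c,C$ depend only on the true model, $\Theta$, $\Lambda$ and, in local arguments, a fixed ball.

By B2, $p_0$ is a finite sum over regime paths. Each nonzero term has Gaussian decay and a log-gradient of at most linear growth. With B1 this gives
$$|\nabla\log P(x)|\le C(1+|x|),\qquad ce^{-C|x|^2}\le P(x)\le Ce^{-c|x|^2},\tag{1}$$
and the same bounds hold for $p_0$. The densities $P_\tau$ have uniform Gaussian decay for $\tau\le1$. By (1),
$$|\log P(x-\tau\xi)-\log P(x)|\le C\tau(1+|x|^2+|\xi|^2).$$
Exponentiating and averaging over a standard Gaussian $\xi$ gives, for small $\tau$,
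$$|\log(P_\tau/P)|\le C\tau(1+|x|^2).\tag{2}$$

For positive probability densities $a,b$ we use the elementary inequalities
$$\int(\sqrt a-\sqrt b)^2\le\mathrm{KL}(a\|b)\le\tfrac12\int(a+b)\log^2(b/a),\tag{3}$$
$$(\sqrt a-\sqrt b)^2\ge c\max(a,b)\min\{1,\log^2(b/a)\}.\tag{4}$$
The upper bound in (3) follows from $e^r-1-r\le\frac12r^2(1+e^r)$.

For a VAE, define
$$\mathbb Q=P\prod_tq(w_t\mid x_t),\qquad\mathbb M=p_\theta\prod_t\mathcal N(x_t;f(w_t),\sigma^2I),\qquad H^2=\int(\sqrt{\mathbb Q}-\sqrt{\mathbb M})^2.$$
Marginalisation cannot increase $H$. By (2), (3) and the triangle inequality,
$$H\le\sqrt{\mathcal E}+C\tau.\tag{5}$$

## B Proof of Theorem 3.1

The construction is in the spirit of the cube rearrangements of Lax (1971). Put $M=4\sqrt{\log(1/\sigma)}$ and $h=(M\sigma)^{1/3}$.

**Step I: the maps.** Partition the observation space into cubes $I$ and the code space into cubes $I'$, all of side $h$. Using hyperplanes orthogonal to the first axis, cut $I$ into slabs of volumes $|I\cap f_0(I')|$, one for each $I'$. In the same way, cut $I'$ into slabs of volumes $|g(I)\cap I'|$, one for each $I$. Since $f_0$ is bi-Lipschitz, each cube has at most $C$ non-empty slabs.

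Let $\mu$ map the slab of $I$ indexed by $I'$ onto the slab of $I'$ indexed by $I$, by a translation and a dilation of the first coordinate. The dilation factor $\kappa$ is the average of $J$ over $I\cap f_0(I')$. With half-open slabs, $\mu$ is a bijection, and we set $f=\mu^{-1}$. Since $\log J$ is Lipschitz,
$$|\mu-g|\le Ch,\qquad|f-f_0|\le Ch,\qquad|\log(\kappa/J)|\le Ch.$$

The image of $p_0$ under $f$ has density $\tilde P=p_0(\mu(x_1),\dots,\mu(x_T))\prod_t\kappa(x_t)$. By (1), $|\log(\tilde P/P)|\le Ch(1+|x|)$. Both $\tilde P$ and $P_\tau$ have bounded fourth moments, so (2) and (3) give
$$\mathrm{KL}(P_\tau\|\tilde P)\le Ch^2.\tag{6}$$

**Step II: the variances.** Let $\delta(x)$ be the distance from $x$ to the boundary of its slab. Put
$$\lambda=\min\{1,\delta/(2M\sigma)\},\qquad\eta=\sigma\lambda\,(J,1,\dots,1),$$
with $\lambda=1$ on the null set $\{\delta=0\}$. The stated properties of $\eta$ follow from B1.

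Write a sample from the encoder as $w=\mu(x)+\operatorname{diag}(\eta)\xi$. For small $\sigma$ we have $J/\kappa\le2$. If $|\xi|<M$, then $w$ stays in the matching slab and
$$f(w)-x=\sigma\lambda\,\big((J/\kappa)\xi_1,\xi_2,\dots,\xi_n\big).$$
Otherwise $|f(w)-x|\le C(h+\sigma|\xi|)$. Since $\mathbb E[(1+|\xi|^2)1_{|\xi|\ge M}]\le C\sigma^4$,
$$\sigma^{-2}\,\mathbb E_q|f(w)-x|^2\le n-1+(J/\kappa)^2+C\sigma.$$
Adding the entropy of $q$, we obtain
$$\mathbb E_q\log\frac{\mathcal N(x;f(w),\sigma^2I)}{q(w\mid x)}\ge\log J-\frac{(J/\kappa)^2-1}{2}+n\log\lambda-C\sigma\ge\log\kappa+n\log\lambda-C(h^2+\sigma).$$
By (1), replacing the sampled codes by their means changes the expected log-prior by at most $C\sigma(1+|x|)$. Hence
$$\mathrm{ELBO}(x_{1:T})\ge\log\tilde P(x_{1:T})+n\sum_t\log\lambda(x_t)-Ch^2-C\sigma(1+|x|).\tag{7}$$

**Step III: the cuts.** The slab boundaries in a cube lie in at most $C$ hyperplanes. Each contributes at most
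$$\frac2h\int_0^{2M\sigma}\log(2M\sigma/r)\,dr=\frac{4M\sigma}h$$
to the average of $|\log\lambda|$ over the cube. Summing against the Gaussian bound on the density of $x_t$ gives $\mathbb E|\log\lambda(x_t)|\le CM\sigma/h$. With (6) and (7),
$$\mathcal E\le C(h^2+M\sigma/h+\sigma)\le C(M\sigma)^{2/3}.\qquad\square$$

**The full-covariance comparison.** Take $f=f_0$ and $q=\mathcal N(g,\sigma^2\nabla g\nabla g^\top)$, and put $\xi_t'=(w_t-g(x_t))/\sigma$. By Taylor's theorem, (1) and (2), the log-ratio in Definition 2.1 is $O(\sigma(1+|x|^2+|\xi'|^3))$. Both $x$ and $\xi'$ have bounded moments under both joint laws, so (3) gives $\mathcal E=O(\sigma^2)$. Since $g$ is Lipschitz, $\mathcal R=O(\tau)$.

## C Proof of Theorem 3.2

Mixed differences are a standard device in nonlinear ICA (Hyvärinen and Morioka, 2017). Steps II and III adapt the identifiability argument of Balsells-Rodas et al. (2026b) from diffeomorphisms to couplings.

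**Step I: removing the networks.** By (1), there is a Gaussian density $\gamma$ with $P\ge c\prod_i\gamma(x_i)$. Put $\Gamma(x,w)=\gamma(x)q(w\mid x)$, so that $\mathbb Q\ge c\,\Gamma^{\otimes T}$.

A frame $o=(x,w)$ carries a true latent $a=\zeta(x)$ and a code $a'=w_{1:m}$. Let $t$ be as in B3(a). For a history $\mathbf h$ of $t$ frames and a next frame $o$, define
$$F(\mathbf h,o)=\log p_\theta(a'\mid a'_{1:t})-\log p_0(a\mid a_{1:t}),$$
$$\Box(\mathbf h,\tilde{\mathbf h};o,\tilde o)=F(\mathbf h,o)-F(\tilde{\mathbf h},o)-F(\mathbf h,\tilde o)+F(\tilde{\mathbf h},\tilde o).$$
On the first $t+1$ frames, $\log(\mathbb M/\mathbb Q)$ equals $F$ plus a function of $\mathbf h$ plus a function of $o$. Its mixed difference is therefore also $\Box$. When all frames are drawn independently from $\Gamma$, (4) gives
$$\mathbb E\min(1,\Box^2)\le CH^2.\tag{8}$$

For the sequence in the theorem, $H_j\to0$ by (5). Pass to a subsequence with $\theta_j\to\theta$. By Scheffé's lemma, the law of the codes under $\mathbb Q_j$ converges to $p_\theta$ in total variation. The laws of $(a,a')$ under $\Gamma_j$ are thus tight. Pass to a weak limit, and call its support $S$.

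Both projections of $S$ are dense in $\mathbb R^m$. For the first, the law of $a$ is fixed and has positive density. For the second, every closed ball $B'$ satisfies
$$\mathbb Q_j(a_1'\in B')\le P(|x_1|>R)+C_R\,\Gamma_j(a'\in B').$$
The left side has a positive limit. Taking $R$ large shows that the limit law charges $B'$.

By (8) and continuity, the limiting $\Box$ vanishes when all its arguments lie in $S$. Hence there are positive functions $\beta_0,\beta$ with
$$p_\theta(a'\mid a'_{1:t})=\beta_0(\mathbf h)\,\beta(a,a')\,p_0(a\mid a_{1:t}),\qquad\mathbf h\in S^t,\ (a,a')\in S.\tag{9}$$

**Step II: matching the regimes.** Fix $(y,y')\in S$ with $y\in U$. By density and continuity, we can choose $K$ histories in $S^t$ ending at $(y,y')$ for which the matrix in B3(a) is invertible. Consider the two families of functions on $S$
$$\big\{\beta(a,a')\phi_k^{\theta_0}(a\mid y)\big\}_{k\le K},\qquad\big\{\phi^\theta_k(a'\mid y')\big\}_{k\le K}.$$
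By (9), the first lies in the span of the second.

By B3(b) and density of the projections, a combination of either family is nonnegative on $S$ only if all its coefficients are nonnegative. In particular, both families are linearly independent. They are therefore bases of the same space, and both generate its cone of nonnegative functions. Comparing extreme rays gives a permutation $\pi$ such that
$$\beta(a,a')\,\phi^{\theta_0}_k(a\mid y)\ \propto\ \phi^\theta_{\pi(k)}(a'\mid y')\quad\text{on }S,\text{ for every }k.\tag{10}$$

**Step III: the affine map.** There are finitely many permutations, so one of them occurs for a set of $y$ that is dense in an open subset of $U$. In that set, choose $y_0,\dots,y_m$ whose images under $\mathbf m_{k_0}$ are affinely independent.

Divide (10) at $y_i$ by (10) at $y_0$, with $k=k_0$, and take logarithms. This shows that $(\mathbf m_{k_0}(y_i)-\mathbf m_{k_0}(y_0))^\top\Sigma_{k_0}^{-1}a$ is an affine function of $a'$ on $S$. Thus $a$ is an affine function of $a'$. This function has dense range, so $a'=Aa+b$ on $S$ with $A$ invertible.

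It follows that $a'-A\zeta(x)-b\to0$ in probability under $\Gamma_j$, and hence in every frame under $\mathbb Q_j$. Therefore $p_\theta$ is the law of $(Az_t+b)_t$. For every $r\in\mathbb R^m$, Gaussian symmetry gives
$$q\big(|a'-r|\ge|\bar\mu(x)-r|\ \big|\ x\big)\ge\tfrac12.\tag{11}$$
So $\bar\mu_j\to A\zeta+b$ in probability under $P$. This transfers to the noisy data, because $P_{\tau_j}\to P$ in total variation and $|\zeta(x_t)-z_t|\le C\tau_j|\xi_t|$.

Finally, since $p_\theta$ is the affine image of $p_0$, the function $\beta$ in (9) is constant. By (10), every $A\Sigma_kA^\top$ is diagonal, and hence so is every $A\Sigma_k\Sigma_l^{-1}A^{-1}$. Two nonzero entries in one row of $A$ would contradict B3(c). $\square$

The lower bounds need a quantitative refinement.

**Lemma C.1.** *In the setting above, fix $x_0\in\mathbb R^n$. Along a further subsequence, there are a ball $B$ around $x_0$ and maps $\psi_j\to A\zeta+b$ in $C^1(\bar B)$ with the following property. Whenever $H_j/\ell_j\to0$, we have $(\bar\mu_j-\psi_j)/\ell_j\to0$ in measure on $B$.*

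*Proof.* Put $a=\zeta(x_0)$. Suppose $r\cdot\nabla_a\log p_0(a\mid a_{1:t})$ takes the same value for all histories. By the invertibility in B3(a), $r^\top\Sigma_{k_0}^{-1}(\mathbf m_{k_0}(y)-a)$ takes that value for all $y\in U$. Hence $r=0$. There are therefore $m+1$ latent histories whose gradients $\nabla_a\log p_0(a\mid a_{1:t})$ are affinely independent. This persists on a compact neighbourhood $\mathcal V$ of those histories.

Draw $\mathbf h^0,\dots,\mathbf h^m$ and $\tilde o$ with independent frames of law $\Gamma_j$. With a fixed positive probability, the true latents of the histories lie in $\mathcal V$ and $|\tilde x|\le1$. With probability tending to one, all their codes are within $o(1)$ of $A\zeta+b$. By (8) and Markov's inequality, we can fix a draw with these properties for which $\Box_j(o)=(\Box(\mathbf h^i,\mathbf h^0;o,\tilde o))_{i=1}^m$ satisfies
$$\int\min(1,|\Box_j|^2)\,d\Gamma_j\le CH_j^2.$$

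Pass to a subsequence along which the true latents and codes in these draws converge. Separating the fitted terms from the true terms, write $\Box_j(o)=R_j(a')-R^0_j(\zeta(x))$. In $C^1_{\rm loc}$ we have $R_j^0\to R$ and $R_j(A\,\cdot+b)\to R$, where $\nabla R(\zeta(x_0))$ is nonsingular.

The maps $R_j$ thus have uniformly Lipschitz local inverses on a fixed neighbourhood, and these inverses converge in $C^1$. Put $\psi_j=R_j^{-1}\circ R_j^0\circ\zeta$ on a small ball $B$. Outside an event of vanishing probability, $x\in B$ implies $|a'-\psi_j(x)|\le C|\Box_j(o)|$. The last display and (11) finish the proof. $\square$

## D Proof of Theorem 3.3

We use two classical results.

**Remez inequality** (Brudnyi and Ganzburg, 1973). If $W'$ is a measurable subset of the unit ball with at least a quarter of its volume, then the coefficients of any polynomial of degree at most four are bounded by $C$ times its $L^2(W')$ norm.

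**Div–curl lemma** (Murat and Tartar; see Evans, 1990, Chapters 1 and 5). Let vector fields $X_j,Y_j$ on a cube converge weak-$*$ in $L^\infty$ to $X,Y$. If $\operatorname{curl}X_j$ and $\operatorname{div}Y_j$ are bounded in $L^1$, then $X_j\cdot Y_j$ converges weak-$*$ to $X\cdot Y$. In the plane, this applies to the wedge product of two bounded one-forms whose exterior derivatives are bounded in $L^1$.

### D.1 A smooth proxy for the encoder

Let $P^1$ and $p^1$ be the first-frame marginals of $P$ and $p_\theta$. Uniformly in $\theta$, they are bounded and tend to zero at infinity. On bounded sets, their logarithms are uniformly bounded in $C^1$.

**Lemma D.1.** *Fix a ball $B$. For small $\sigma$ and any VAE satisfying B4, there are smooth maps $\chi:B\to[0,1]$ and $v:B\to\mathbb R^n$, and a function $\mathcal D\ge0$, such that*
$$\int_B\mathcal D\le C(H^2+\sigma^2),\qquad1-\chi+\sigma|\nabla\chi|\le C\mathcal D.\tag{12}$$
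*On $\{\chi>0\}$, the quantities $v$, $\nabla v$ and $(\nabla v)^{-1}$ are bounded by $C$. With $\rho(x)=P^1(x)/p^1(v(x))$, we also have there*
$$\sigma|\nabla^2v|+\Big|\nabla v\nabla v^\top-\frac{\operatorname{diag}\eta^2}{\sigma^2}\Big|+\big||\det\nabla v|-\rho\big|+\min\Big\{1,\frac{|v-\mu|}{\sigma}\Big\}\le C\sqrt{\mathcal D}.\tag{13}$$

*Proof.* We work in a ball slightly larger than $B$, and let $\mathbb Q,\mathbb M$ denote first-frame marginals. Put
$$D(x)=\int(\sqrt{\mathbb Q}-\sqrt{\mathbb M})^2\,dw,$$
so that $\int D\le H^2$. Choose a small constant $\epsilon_1$, and then a much smaller constant $\epsilon_2$.

**Step I: one point.** Suppose $D(x)\le\epsilon_1$. The integral of $\mathbb Q(x,\cdot)$ over the box $\{|w_i-\mu_i|\le\eta_i\}$ is bounded below. The same therefore holds for $\mathbb M(x,\cdot)$. Since $\mathbb M\le C\sigma^{-n}p^1$,
$$\Big(\sup_{\rm box}p^1\Big)\prod_i(\eta_i/\sigma)\ge c.$$
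With B4, this gives $|\mu(x)|\le C$ and $\eta_i(x)\ge c\sigma$.

**Step II: one cell.** For $\alpha\in\sigma\mathbb Z^n$, let $I_\alpha$ be the cube of side $4\sigma$ centred at $\alpha$. Let $D_\alpha$ be $\sigma^2$ plus the average of $D$ over $I_\alpha$. Call $\alpha$ *good* if $D_\alpha\le\epsilon_2$.

Fix a good $\alpha$, and put $\delta=\sqrt{D_\alpha}$ and $\delta_x=\sqrt{D_\alpha+D(x)}$. By Markov's inequality, there are points $x^0,\dots,x^n\in I_\alpha$ with $D(x^i)\le C\delta^2$ that span a simplex of volume at least $c\sigma^n$.

Let $W$ be the ball of radius $\sigma$ around $w^0=\mu(x^0)$. By Step I, $\mathbb Q(x^0,\cdot)\ge c\sigma^{-n}$ on $W$. For a large constant $C_1$, put
$$W'=\{w\in W:|f(w)-x^0|\le C_1\sigma\}.$$
On $W\setminus W'$ we have $\mathbb M(x^0,\cdot)\le\mathbb Q(x^0,\cdot)/4$. Hence $|W\setminus W'|\le C\delta^2\sigma^n\le|W|/2$. On $I_\alpha\times W'$ we have $\mathbb M\ge c\sigma^{-n}$.

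Put $\rho_\alpha=P^1(\alpha)/p^1(w^0)$. Move the origins of the two spaces to $\alpha$ and $w^0$, and use $\sigma$ as the unit of length in both. On $I_\alpha\times W'$,
$$2\log(\mathbb M/\mathbb Q)=\Psi_x(w)-|x-f(w)|^2+O(\sigma),$$
where
$$\Psi_x(w)=\sum_i\frac{(w_i-\mu_i(x))^2}{\eta_i(x)^2}+2\log\frac{\prod_i\eta_i(x)}{\rho_\alpha}.$$

Suppose $D(x)\le\epsilon_1$. By (4), $|\Psi_x|\le C$ on half of $W'$. The Remez inequality then bounds the coefficients of $\Psi_x$. So the log-ratio is bounded on all of $W'$, and (4) gives
$$\big\|\Psi_x-|x-f|^2\big\|_{L^2(W')}\le C\delta_x.\tag{14}$$

Subtract (14) at $x^0$ from (14) at $x^1,\dots,x^n$. The term $|f|^2$ cancels, and we can solve for $f$. Thus $\|f-\tilde f\|_{L^2(W')}\le C\delta$ for a polynomial
$$\tilde f(w)=a_0+\sum_i(a_iw_i+b_iw_i^2)$$
with bounded vector coefficients. Both $f$ and $\tilde f$ are bounded on $W'$. By (14) and the Remez inequality, all coefficients of $\Psi_x-|x-\tilde f|^2$ are $O(\delta_x)$.

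Take $x=x^0$ and compare coefficients in the following order.

1. The coefficient of $w_i^4$ gives $|b_i|^2=O(\delta)$.
2. That of $w_i^2$ gives $|a_i|^2=\eta_i^{-2}+O(\sqrt\delta)\ge c$, by B4.
3. That of $w_iw_l$, for $i\ne l$, gives $a_i\cdot a_l=O(\delta)$. So $N=(a_1,\dots,a_n)$ has bounded inverse.
4. That of $w_iw_l^2$, for all $i,l$, gives $a_i\cdot b_l=O(\delta)$. So $b_l=O(\delta)$.

Consequently, $\Psi_x$ and $|x-a_0-Nw|^2$ are uniformly convex quadratics whose bounded coefficients agree up to $O(\delta_x)$. Their minimisers, Hessians and minimum values agree to the same order.

Return to the original units, and let $v_\alpha(x)$ be the minimiser of the second quadratic. It is affine in $x$, lies within $C\sigma$ of $w^0$, and has a bounded gradient with bounded inverse. For $x\in I_\alpha$ with $D(x)\le\epsilon_1$, the three comparisons give
$$|\mu(x)-v_\alpha(x)|\le C\sigma\delta_x,\qquad\Big|\nabla v_\alpha\nabla v_\alpha^\top-\frac{\operatorname{diag}\eta(x)^2}{\sigma^2}\Big|\le C\delta_x,\qquad\big||\det\nabla v_\alpha|-\rho_\alpha\big|\le C\delta.\tag{15}$$

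**Step III: gluing.** Call $\alpha,\alpha'$ neighbours if $|\alpha-\alpha'|_\infty\le\sigma$. For good neighbours, apply (15) at the vertices of a simplex in $I_\alpha\cap I_{\alpha'}$, chosen as in Step II. On $I_\alpha$ this yields
$$|v_\alpha-v_{\alpha'}|+\sigma|\nabla v_\alpha-\nabla v_{\alpha'}|\le C\sigma\sqrt{D_\alpha+D_{\alpha'}}.\tag{16}$$

Take a smooth partition of unity $\chi_\alpha(x)=\chi_*((x-\alpha)/\sigma)$, with $\chi_*$ supported in $(-1,1)^n$. Let $\chi$ be the sum of $\chi_\alpha$ over those $\alpha$ whose neighbours, including $\alpha$ itself, are all good. Put
$$v=\sum_{\alpha\ \rm good}\chi_\alpha v_\alpha,\qquad\mathcal D(x)=D(x)+\sum_{|x-\alpha|_\infty\le2\sigma}D_\alpha.$$

If $\chi(x)<1$ then $\mathcal D(x)\ge\epsilon_2$, and (12) follows. Near a point with $\chi>0$, all active indices are good, so $v-v_\alpha=\sum_{\alpha'}\chi_{\alpha'}(v_{\alpha'}-v_\alpha)$ for any active $\alpha$. Differentiate this identity twice and use (15) and (16). This proves (13) and, since $\epsilon_2$ is small, the boundedness claims. At points with $D(x)>\epsilon_1$, the terms of (13) involving $\mu$ and $\eta$ are bounded, so their estimate is automatic. $\square$

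### D.2 Orthogonality survives averaging

**Proposition D.2.** *Consider VAEs satisfying B4, and lengths $\ell_j\to0$ with $L_j=\ell_j/\sigma_j\to\infty$. Suppose that $\psi_j\to\psi$ in $C^1(\bar B;\mathbb R^m)$ and that $(\bar\mu_j-\psi_j)/\ell_j\to0$ in measure on $B$. Assume one of the following:*

- *(a) $H_jL_j\to0$;*
- *(b) $H_j^2L_j\to0$ and B5 holds;*
- *(c) $H_j^2L_j\to0$ and $n=2$.*

*Then $\nabla\psi$ has orthogonal rows at some point of $\bar B$.*

*Proof.* We pass to subsequences freely and often omit $j$.

**Blow-up.** Tile a fixed portion of $B$ by cubes of side $\ell$. By Markov's inequality, we can choose one of them, $x_j+\ell\Omega$ with $\Omega=(0,1)^n$, on which

- the average of $\mathcal D$ is at most $C(H^2+\sigma^2)$, and
- the average of $\min\{1,|\bar\mu-\psi_j|/\ell\}$ tends to zero.

Assume $x_j\to x_*$. Regard $\chi$, $\rho$, $\mathcal D$ and $V=\nabla_xv$ as functions of $y\in\Omega$, through $x=x_j+\ell y$. All derivatives below are in $y$. In each of the three cases, Lemma D.1 gives
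$$L\int_\Omega\mathcal D\to0,\qquad\int_\Omega(1-\chi+|\nabla\chi|)\to0.\tag{17}$$
On $\{\chi>0\}$ it gives $|\nabla V|\le CL\sqrt{\mathcal D}$, $c\le\rho\le C$ and $|\nabla\rho|\le C\ell$.

Let $\bar V$ be the weak-$*$ limit of $\chi V$. We claim that its first $m$ rows equal $\nabla\psi(x_*)$. Indeed, $\tilde v=(v_{1:m}-\psi_j(x_j))/\ell$ converges in measure to $\nabla\psi(x_*)y$. Let $\mathcal T$ be a smooth compactly supported map that equals the identity on a large ball. Then $\chi\mathcal T(\tilde v)\to\nabla\psi(x_*)y$ in $L^1$. By (17), its gradient differs from $\chi V_{1:m}$ by $o(1)$ in $L^1$. This proves the claim.

It remains to show that $\bar V$ has orthogonal rows almost everywhere. By (13), this holds whenever $\chi V$ converges strongly.

**Case (a).** We have
$$\int_\Omega|\nabla(\chi V)|\le o(1)+CL(H+\sigma)\to0.$$
The Poincaré inequality gives strong convergence.

**Case (b).** We use the rigidity of rotations, in the manner of Reshetnyak (1967). The sign of $\det V$ is locally constant on $\{\chi>0\}$. By (17), the gradient of $\chi\rho\operatorname{sign}(\det V)$ tends to zero in $L^1$. Hence $\det V$ converges in measure to a nonzero constant.

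By B5, each $\log(\eta_i/\eta_l)$ varies by $O(\ell)$ on the cube. Together with (13), this shows that $VV^\top$ converges in measure to a constant positive diagonal matrix. Since $\operatorname{cof}V=(\det V)(VV^\top)^{-1}V$, the rows satisfy
$$\chi(\operatorname{cof}V)_i=c_i\chi V_i+o(1)\quad\text{in }L^2,$$
with constants $c_i\ne0$.

The rows of a Jacobian are curl-free, and those of its cofactor matrix are divergence-free. By (17), the div–curl lemma applies to $\chi V_i$ and $\chi(\operatorname{cof}V)_i$. It shows that $|\chi V_i|^2$ converges weakly to $|\bar V_i|^2$. Thus $\chi V$ converges strongly.

**Case (c).** On $\{\chi>0\}$, let $G_1,G_2$ be the rows of $V/\sqrt\rho$, viewed as one-forms. Reverse the sign of $G_2$ on the components where $\det V<0$. Then $dG_i=O(\ell)$. By (13), we can write
$$G_1=e^u\varpi_1,\qquad G_2=e^{-u}\varpi_2+r,$$
where
$$\varpi_1=\cos\vartheta\,dy_1+\sin\vartheta\,dy_2,\qquad\varpi_2=-\sin\vartheta\,dy_1+\cos\vartheta\,dy_2.$$
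Here $\vartheta$ is defined modulo $2\pi$, and
$$|u|\le C,\qquad|r|\le C\min(1,\sqrt{\mathcal D}),\qquad|\nabla u|+|\nabla\vartheta|\le C(L\sqrt{\mathcal D}+\ell).$$

*Conservation laws.* Fix a sign. For each integer $k\ge2$, put
$$\nu_k=\pm\sqrt{k^2-1},\qquad\beta_k=\frac{\nu_k+\mathrm i}{k},\qquad\varphi_k=k\vartheta+\nu_ku,\qquad\omega_k=e^{\mathrm i\varphi_k}(\varpi_1+\beta_k\varpi_2).$$
We have $d\varpi_1=d\vartheta\wedge\varpi_2$ and $d\varpi_2=-d\vartheta\wedge\varpi_1$. The constants satisfy $1+\mathrm ik\beta_k=\mathrm i\nu_k$ and $\mathrm ik-\beta_k=\mathrm i\nu_k\beta_k$. Therefore
$$\begin{aligned}d\omega_k&=\mathrm i\nu_ke^{\mathrm i\varphi_k}\big[(du\wedge\varpi_1+d\vartheta\wedge\varpi_2)+\beta_k(du\wedge\varpi_2+d\vartheta\wedge\varpi_1)\big]\\&=\mathrm i\nu_ke^{\mathrm i\varphi_k}\big[e^{-u}dG_1-\beta_ke^u(dG_2-dr)\big].\end{aligned}$$

The corrected form $\tilde\omega_k=\omega_k-\mathrm i\nu_k\beta_ke^{\mathrm i\varphi_k+u}r$ thus satisfies $|d\tilde\omega_k|\le C_k(L\mathcal D+\ell)$. By (17), $d(\chi\tilde\omega_k)\to0$ in $L^1$. Moreover, $\chi\tilde\omega_k$ is bounded and $\chi(\tilde\omega_k-\omega_k)\to0$ in $L^2$. Take a diagonal subsequence, and let $\omega_k^\infty$ be the weak-$*$ limit of $\chi\omega_k$.

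*A reversed inequality.* On complex one-forms, define the Hermitian form
$$[a,b]=\tfrac{\mathrm i}2(a_1\bar b_2-a_2\bar b_1).$$
It is a multiple of $a\wedge\bar b$ and has signature $(1,1)$. Every $2\times2$ Gram determinant is therefore nonpositive:
$$|[a,b]|^2\ge[a,a]\,[b,b].\tag{18}$$
Direct computation gives
$$[\omega_k,\omega_k]=\frac1k,\qquad[\omega_{k+1},\omega_k]=\frac{\mathrm i}2(\bar\beta_k-\beta_{k+1})X,\qquad X=e^{\mathrm i(\vartheta+(\nu_{k+1}-\nu_k)u)}.$$
The point $\beta_{k+1}$ lies on the short arc of the unit circle between $\beta_k$ and $\bar\beta_k$. Hence $|\bar\beta_k-\beta_{k+1}|\le2/k$.

By the div–curl lemma, the same identities hold for $\omega_k^\infty$ and $\omega_{k+1}^\infty$, with $X$ replaced by the weak limit $X^\infty$ of $\chi X$. Applying (18) to these limits gives
$$\frac{|X^\infty|^2}{k^2}\ge\frac1{k(k+1)}\quad\text{almost everywhere.}$$
Since $|X|=1$,
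$$\lim_j\|\chi X-X^\infty\|_{L^2}^2=\int_\Omega(1-|X^\infty|^2)\le\frac1{k+1}.$$

*Conclusion.* The two choices of sign give functions $X_+$ and $X_-$ with $X_+X_-=e^{2\mathrm i\vartheta}$. So for every $k$, the sequence $\chi^2e^{2\mathrm i\vartheta}$ eventually lies in a fixed $L^2$ ball of radius $3/\sqrt{k+1}$. It is therefore Cauchy.

Consequently, the orthogonal projection $\Pi_j$ onto the direction of $V_1$ converges in measure to a field of orthogonal projections $\Pi$. We have $(I-\Pi_j)\chi V_1=0$, and $\Pi_j\chi V_2\to0$ by (13). Passing to the limit gives $\Pi\bar V_1=\bar V_1$ and $\Pi\bar V_2=0$. The rows of $\bar V$ are orthogonal. $\square$

### D.3 Conclusion of the proof

Choose $x_0$ at which the rows of $\nabla\zeta$ are not orthogonal. This remains true on a small closed ball around $x_0$. On that ball, it is also true of $\nabla(A\zeta+b)$ for every invertible scaled permutation $A$. So Proposition D.2 yields a contradiction whenever it applies there with $\psi=A\zeta+b$.

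**Bounds on the deficit.** Suppose the first bound in (i) fails for every $c$. Then there are VAEs with $\sigma_j\to0$ and $\mathcal E_j=o(\sigma_j^{2/3})$. By (5), $H_j=o(\sigma_j^{1/3})$. Take $\ell_j=\sigma_j^{1/3}$, so that $H_j/\ell_j\to0$ and $H_j^2L_j\to0$. Theorem 3.2 and Lemma C.1 supply the maps $\psi_j$. Proposition D.2(b) or (c) gives the contradiction.

For the first bound in (ii), argue in the same way with $\ell_j=\sigma_j^{1/2}$ and Proposition D.2(a). Combined with (5), this bound also shows that $H^2\le C\mathcal E$.

**Bounds on the latent error.** Put $\ell^*=\sigma/\mathcal E$ in case (i) and $\ell^*=\sigma/\sqrt{\mathcal E}$ in case (ii). If the claimed bound fails for every $c$, there are VAEs with
$$\sigma_j\to0,\qquad\mathcal E_j\to0,\qquad\mathcal R_j/\ell_j^*\to0.$$
The bounds just proved give $\ell_j^*\to0$, and $\mathcal E_j\to0$ gives $\sigma_j/\ell_j^*\to0$. Let $\ell_j$ be the geometric mean of $\mathcal R_j+\sigma_j$ and $\ell_j^*$. Then $\ell_j\to0$ and $L_j\to\infty$. Also $H_j^2L_j\to0$ in case (i), and $H_jL_j\to0$ in case (ii).

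Choose $(A_j,b_j)$ attaining the infimum in $\mathcal R_j$ to within $\sigma_j$. Along a subsequence, Theorem 3.2 gives $A_jz_1+b_j\to Az_1+b$ in probability. Since $z_1$ has a density, $(A_j,b_j)\to(A,b)$. Put $\psi_j=A_j\zeta+b_j$.

The density of $x_1$ is bounded below on the ball $B$ around $x_0$, and $|\zeta(x_1)-z_1|\le C\sigma_j|\xi_1|$. Therefore
$$\int_B\min\{1,|\bar\mu_j-\psi_j|\}\le C(\mathcal R_j+\sigma_j)=o(\ell_j).$$
Proposition D.2 again gives the contradiction. $\square$

**Proof of Remark 3.5.** Suppose $\sigma_j\to0$ and $\mathcal E_j\to0$. By precompactness and Theorem 3.2, $\bar\mu_j\to A\zeta+b$ in $C^1_{\rm loc}$ along a subsequence. Proposition D.2(a), with $\psi_j=\bar\mu_j$ and $L_j=(H_j+\sigma_j)^{-1/2}$, gives the same contradiction. $\square$
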